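\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\bigO}{\mathcal O}
\newcommand{\task}{\mathsf{Box}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\title{Classical shadows for black-box observables\\ and the optimal cost of wire cutting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study classical shadows when the observable is available only as a measuring device. Alice has copies of an unknown $d$-dimensional state $\rho$, Bob has a black box that measures an unknown bounded observable $O$, and they must estimate $\Tr(O\rho)$ to error $\epsilon$ using classical communication. This is the problem solved by wire cutting, whose optimal quasiprobability protocol uses $\bigO(d^2/\epsilon^2)$ runs. We show that the true cost is $\Theta(d/\epsilon+1/\epsilon^2)$, and more generally $\Theta(\min\{(rd/\epsilon)^{2/3},d/\epsilon\}+1/\epsilon^2)$ for states of rank $r$. The upper bound uses one joint measurement and one message. The lower bound allows any number of rounds and unlimited quantum memory on both sides.

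At constant accuracy, cutting $k$ wires therefore costs $\Theta(2^k)$ runs rather than $4^k$. If $c$ classical bits accompany the wires, the cost is $\tilde\Theta(\min\{2^{k+c/2},4^k\})$, which identifies when the quasiprobability method is optimal. Finally, for an arbitrary bipartition of a circuit with $k$ crossing wires or controlled-$Z$ gates, $\bigO(2^{4k/3})$ runs suffice with joint measurements and $\bigO(2^{5k/3})$ with single-copy measurements.
\end{abstract}

\section{Introduction}

How many times must a quantum experiment be repeated if one of its wires is replaced by a telephone line? Suppose that one laboratory can prepare an unknown $d$-dimensional state $\rho$, and another owns a device that measures an unknown observable $O$ with $\|O\|\le1$. With a quantum wire between them, $\bigO(\epsilon^{-2})$ runs determine $\Tr(O\rho)$ to accuracy $\epsilon$. We ask how many are needed without it.

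\emph{Classical shadows} answer this question in the limit where the second laboratory knows $O$ completely. The protocol of Huang, Kueng, and Preskill \cite{HKP} then uses $\bigO(d/\epsilon^2)$ copies of $\rho$. Grier, Pashayan, and Schaeffer \cite{GPS} found that a joint measurement lowers this to $\bigO(\sqrt d/\epsilon+1/\epsilon^2)$ for pure states. The mixed case has since been treated as well, with upper bounds in \cite{PSW,PSTW} and lower bounds in \cite{Sve}. All of these protocols compute $\Tr(O\hat\rho)$ from a written description of $O$. The estimate $\hat\rho$ is not a state, so it cannot be fed to a device. Grier, Pashayan, and Schaeffer showed that this is unavoidable: if $\hat\rho$ must be a state, then $\tilde\Omega(d)$ copies are required.

The version with a device is studied under the name \emph{wire cutting} \cite{Peng}, where the aim is to run a large circuit as two smaller fragments. The first fragment prepares $\rho$ on the $k$ cut wires, and the second measures $O$. Neither has a usable classical description. The standard method writes the identity channel as a signed combination of measure-and-prepare channels, and it takes $\bigO(4^k/\epsilon^2)$ runs \cite{Lowe}. The weight of this combination cannot be improved beyond a constant factor \cite{BPS}. The published information-theoretic lower bounds, however, scale only as $2^k$, and they concern procedures that cut each run separately \cite{Lowe,HL}. Learning the observable first helps when there are many cuts, but costs $\tilde\bigO(8^k/\epsilon^2)$ for one \cite{HWYE}.

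We determine the cost over all protocols that use local operations and classical communication (LOCC). It is $\Theta(2^k/\epsilon+1/\epsilon^2)$. The leading term is the square root of the quasiprobability cost, and at high precision the cut costs only a constant factor. For pure states and constant $\epsilon$, we find that $N\ge C\sqrt d$ copies must be paired with $\Theta(1+d^2/N^2)$ uses of the device. This curve joins the two thresholds, $\sqrt d$ and $d$, of \cite{GPS}.

The upper bound comes from a short observation. Joint measurements reduce not only the variance of a shadow but also its \emph{trace norm}, and the trace norm controls the cost of feeding a shadow to a device. Most of our work goes into the lower bound. The compression argument of \cite{GPS} cannot give it, since that argument is one-way and applies even when $O$ is known. We instead use a maximum principle to show that the acceptance probability of any correct protocol has a large Laplacian somewhere. We then bound this Laplacian, for every LOCC protocol, by the side length of a random Young diagram.

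\subsection{The black-box shadows task}

A circuit fragment may produce classical data along with its quantum output, so we attach to each copy a label $x\in[L]$. The problem described above is the case $L=1$.

\begin{definition}[Black-Box Shadows Task]\label{def:task}
The unknowns are a state and an observable on $\C^L\otimes\C^d$, with $d\ge2$, of the form
\[
\rho=\sum_{x}p_x\proj x\otimes\rho_x,\qquad O=\sum_x\proj x\otimes O_x .
\]
Each $\rho_x$ is a state of rank at most $r\le d$, and $\|O\|\le1$.
\begin{itemize}
\item[] \textbf{Alice:} $N_A$ copies of $\rho$.
\item[] \textbf{Bob:} $N_B$ uses of a box that consumes a register $\C^L\otimes\C^d$ and returns $w\in\{\pm1\}$ according to the POVM $E_w=(I+wO)/2$.
\item[] \textbf{Output:} A number $Z$ such that $|Z-\Tr(O\rho)|<\epsilon$ with probability at least $2/3$.
\end{itemize}
A protocol is a fixed finite sequence of steps. In each step, either one party applies an instrument to their own registers and announces the outcome, or Bob puts a register into the box and announces $w$. The instruments and the output may depend on everything announced so far.
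\end{definition}

Both parties may keep quantum memory between steps, and Bob's inputs to the box may be entangled with his memory and with each other. We write outcome sets as finite; for continuous outcomes, sums become integrals.

\begin{definition}[Sample Complexity]
$\task(d,r,L,\epsilon)$ is the least $N$ for which the task can be solved with $N_A=N_B=N$.
\end{definition}

Throughout, $\epsilon\le1/64$ and all implied constants are absolute. We count samples and not gates.

\subsection{Summary of results}

Our main result gives the sample complexity for every dimension, rank, and accuracy.

\begin{theorem}\label{thm:main}
$\displaystyle \task(d,r,1,\epsilon)=\Theta\left(\min\left\{\Big(\frac{rd}{\epsilon}\Big)^{2/3},\ \frac d\epsilon\right\}+\frac1{\epsilon^2}\right).$
\end{theorem}

In fact, we obtain the whole tradeoff between the two parties, once Alice has as many copies as ordinary classical shadows use.

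\begin{theorem}\label{thm:tradeoff}
There is a constant $C$ such that, if $L=1$ and $N_A\ge C\big(\min\{\sqrt{rd}/\epsilon,(d/\epsilon^2)^{2/3}\}+1/\epsilon^2\big)$, then the optimal number of uses of the box is
\[
N_B=\Theta\left(\frac1{\epsilon^2}\Big(1+\frac{d^2\min\{r^2,N_A\}}{N_A^2}\Big)\right).
\]
\end{theorem}

Labels make the copies differ from one another, which weakens the joint measurement. Each qubit crossing the cut costs a factor $2$, and each label bit a factor $\sqrt2$, until the quasiprobability cost is reached.

\begin{theorem}\label{thm:labels}
Up to a factor $\bigO(\log^2(d/\epsilon))$,
\[
\task(d,d,L,\epsilon)=\tilde\Theta\left(\min\left\{\frac{d\sqrt L}{\epsilon},\ \frac{d^2}{\epsilon^2}\right\}+\frac1{\epsilon^2}\right).
\]
The bounds match up to constants if $L\le (d/\epsilon)^2/\log^4(d/\epsilon)$ or $L\ge(d/\epsilon)^4$.
\end{theorem}

For example, suppose that $k$ wires lead from one fragment to another and we want the mean of a Pauli observable on the whole circuit. The first fragment contributes a single sign, so $L=2$ and the cost is $\Theta(2^k/\epsilon+1/\epsilon^2)$. At the other extreme, a label of $\bigO(k+\log\epsilon^{-1})$ bits forces $\Omega(4^k/\epsilon^2)$ runs. Such a label can be carried by uncut wires alongside the cut. The general $\bigO(4^k)$ bound for time-like cuts in \cite{HL} is thus optimal among all black-box protocols.

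The upper bounds in these three theorems are proved in Section~\ref{sec:upper}, and the lower bounds in Section~\ref{sec:lower}. In Section~\ref{sec:general} we let the fragments interact in both directions.

\begin{theorem}\label{thm:general}
Suppose that a circuit consists of two fragments joined by $k$ crossings, in any order. Each crossing is a controlled-$Z$ gate or a qubit wire in either direction. The fragments output signs $w_A$ and $w_B$. Then $\E[w_Aw_B]$ can be estimated to error $\epsilon$, with probability $2/3$, by LOCC and
\begin{enumerate}
\item $\bigO(2^{4k/3}\epsilon^{-4/3}+2^k\epsilon^{-2})$ runs of each fragment, using joint measurements and no communication before the final classical computation; or
\item $\bigO(2^{5k/3}\epsilon^{-4/3}+2^k\epsilon^{-2})$ runs of each fragment, using single-copy measurements.
\end{enumerate}
\end{theorem}

For comparison, the optimal quasiprobability overhead for such cuts is of order $4^k$ \cite{PS,BPS}, and it is $16^k$ for wires cut without communication \cite{BPS}. We do not have matching lower bounds for Theorem~\ref{thm:general}.

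\section{Preliminaries}

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the trace norm. A subscript, as in $Y_i$, indicates the register on which an operator acts. If $H$ ranges over an orthonormal basis of the $d\times d$ Hermitian matrices and $W$ is the swap of two qudits, then
\begin{equation}\label{eq:basis}
\sum_H H\otimes H=W,\qquad \sum_H HYH=\Tr(Y)\,I .
\end{equation}

\emph{Weak Schur sampling} is the measurement $\{\Pi_\lambda\}$ that projects $(\C^d)^{\otimes N}$ onto its isotypic components under permutations of the qudits. Its outcome is a Young diagram $\lambda$ with $N$ boxes. We write $\lambda_1$ for the length of the first row and $\ell(\lambda)$ for the number of rows. We call $\Lambda(\lambda)=\max\{\lambda_1,\ell(\lambda)\}$ the \emph{side length} of $\lambda$. Two standard facts will be needed.

\begin{fact}[Jucys--Murphy elements; see \cite{OV}]\label{fact:jm}
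Adjoin a qudit $0$, and let $J=\sum_{i=1}^N W_{i0}$. Then $J$ commutes with each $\Pi_\lambda\otimes I$. Its eigenvalues on the range of this projector are contents (column minus row) of boxes that can be added to $\lambda$. In particular, they are at most $\Lambda(\lambda)$ in absolute value.
\end{fact}

\begin{fact}[RSK correspondence; see \cite{OW}]\label{fact:rsk}
Draw a word of $N$ independent letters from the spectrum of $\rho$. Under weak Schur sampling of $\rho^{\otimes N}$, the number $\lambda_1$ is distributed as the length of the longest weakly increasing subsequence of this word, and $\ell(\lambda)$ as the length of the longest strictly decreasing one.
\end{fact}

\begin{lemma}\label{lem:side}
Let $\lambda$ be sampled from $\rho^{\otimes N}$, where $\rho$ has rank at most $r$. Then $\Pr[\Lambda(\lambda)\ge m]\le2^{1-m}$ for every integer $m\ge6\sqrt N+30N\|\rho\|$. Moreover,
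\[
\E[\Lambda(\lambda)^2]=\bigO(N+N^2\|\rho\|^2),\qquad \E[\ell(\lambda)^2]=\bigO(\min\{r^2,N\}).
\]
\end{lemma}
\begin{proof}
The probability that $m$ given letters are weakly increasing is the complete symmetric polynomial of degree $m$ in the eigenvalues. Since $\Tr(\rho^j)\le\|\rho\|^{j-1}$, it equals
\[
\frac1{m!}\sum_{\pi\in S_m}\ \prod_{\text{cycles }c\text{ of }\pi}\Tr(\rho^{|c|})\ \le\ \frac1{m!}\prod_{j<m}(1+j\|\rho\|).
\]
The probability that they are strictly decreasing is at most $1/m!$. We have $\binom Nm/m!\le(e^2N/m^2)^m$, so union bounds give
\[
\Pr[\lambda_1\ge m]\le\Big(\frac{e^2N(1+m\|\rho\|)}{m^2}\Big)^m,\qquad
\Pr[\ell(\lambda)\ge m]\le\Big(\frac{e^2N}{m^2}\Big)^m .
\]
The first is at most $2^{-m}$ in the stated range, and the second is at most $2^{-m}$ once $m\ge6\sqrt N$. Summing the tails and using $\ell(\lambda)\le r$ gives the moments.
\end{proof}

Our protocols use the estimator of Pelecanos, Spilecki, Tang, and Wright. It combines random purification \cite{TWZ} with the debiased form \cite{GPS} of Hayashi's measurement \cite{Hay}.

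\begin{theorem}[{\cite[Section 1.2 and Theorem 1.9]{PSTW}}]\label{thm:pstw}
There is a measurement of $\rho^{\otimes N}$ that begins with weak Schur sampling and returns the description of a density matrix $\Psi$, such that
\[
\hat\rho=\frac{(d\ell+N)\Psi-\ell I}{N},\qquad \ell=\ell(\lambda),
\]
satisfies $\E[\hat\rho]=\rho$ and
\[
\E[\hat\rho\otimes\hat\rho]=\frac{N-1}N\rho\otimes\rho+\frac1N(\rho\otimes I+I\otimes\rho)W+\frac{\E[\ell]}{N^2}W-Q .
\]
Here $Q$ is a nonnegative combination of matrices $Y\otimes Y$ with $Y$ Hermitian.
\end{theorem}

\begin{corollary}\label{cor:moments}
This estimator satisfies $\|\hat\rho\|_1\le1+2d\ell/N$. For every Hermitian $O$,
\[
\Var\Tr(O\hat\rho)\le\frac{2\Tr(O^2\rho)}N+\frac{\E[\ell]\Tr(O^2)}{N^2},
\qquad\text{and}\qquad
\E[\hat\rho^2]\preceq\rho^2+\frac{d\rho+I}N+\frac{d\,\E[\ell]}{N^2}I .
\]
\end{corollary}
\begin{proof}
The first claim is the triangle inequality. For the second, take the trace of the second moment against $O\otimes O$. For the third, apply the linear map $A\otimes B\mapsto AB$ and use \eqref{eq:basis}. In both cases $Q$ is sent to something nonnegative.
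\end{proof}

\section{Joint Measurement Upper Bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There is a protocol with a single message from Alice to Bob whose output has mean $\Tr(O\rho)$ and variance at most
\[
\frac{3+y}{N_A}+\frac{2+8y^2}{N_B},\qquad\text{where}\quad
y^2=\bigO\Big(\frac{d^2\min\{L^2r^2,\ LN_A,\ N_A^2\}}{N_A^2}\Big).
\]
\end{theorem}

Alice pools all copies that carry the same label into one shadow. Bob treats the eigenvalues of the result as a quasiprobability distribution, as in ordinary wire cutting.

\begin{algo}\label{alg:main}\leavevmode
\begin{enumerate}
\item Alice reads the labels. Let $N_x$ be the number of copies with label $x$.
\item For each $x$ that occurs, she applies Theorem~\ref{thm:pstw} to those $N_x$ qudits and obtains $\hat\rho_x$ and $\ell_x$. She sends $\hat\rho=\sum_x\frac{N_x}{N_A}\proj x\otimes\hat\rho_x$.
\item Bob diagonalizes each block, so that $\hat\rho=\sum_iq_i\proj{v_i}$.
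\item For each use of the box, he draws $i$ with probability $|q_i|/\|\hat\rho\|_1$, inputs $|v_i\rangle$, and records $\|\hat\rho\|_1\sgn(q_i)\,w$. The output $Z$ is the average of these numbers.
\end{enumerate}
\end{algo}

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Given $\hat\rho$, Bob's numbers are independent, with mean $\Tr(O\hat\rho)$ and magnitude $\|\hat\rho\|_1$. Since $\E[\hat\rho]=\rho$, the output is unbiased, and
\[
\Var Z\le\Var\Tr(O\hat\rho)+\E\|\hat\rho\|_1^2/N_B .
\]
Put $\ell=\sum_x\ell_x$ and $y=d\sqrt{\E[\ell^2]}/N_A$. Corollary~\ref{cor:moments} gives $\|\hat\rho\|_1\le1+2d\ell/N_A$, so $\E\|\hat\rho\|_1^2\le2+8y^2$.

For the first term, condition on the labels. The conditional mean of $\Tr(O\hat\rho)$ is an average of $N_A$ independent numbers in $[-1,1]$, so its variance is at most $1/N_A$. The $\hat\rho_x$ are conditionally independent and $\Tr(O_x^2)\le d$. By Corollary~\ref{cor:moments}, the expected conditional variance is at most
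\[
\E\sum_x\frac{2N_x+d\ell_x}{N_A^2}\le\frac{2+y}{N_A}.
\]
It remains to bound $y$. We always have $\ell\le Lr$ and $\ell\le N_A$. Cauchy--Schwarz and Lemma~\ref{lem:side} give $\E[\ell^2]\le L\sum_x\E[\ell_x^2]=\bigO(LN_A)$.
\end{proof}

When $N_A=N_B=N$, the variance is $\bigO((1+y^2)/N)$. Chebyshev's inequality then gives
\[
\task(d,r,L,\epsilon)=\bigO\left(\min\left\{\Big(\frac{Lrd}{\epsilon}\Big)^{2/3},\ \frac{d\sqrt L}\epsilon,\ \frac{d^2}{\epsilon^2}\right\}+\frac1{\epsilon^2}\right),
\]
which contains the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:labels}. Under the hypothesis of Theorem~\ref{thm:tradeoff} we have $(3+y)/N_A\le\epsilon^2/6$, so $N_B=\bigO((1+y^2)/\epsilon^2)$ suffices, as claimed there.

\subsection{Discussion}

If all labels are distinct, each shadow has trace norm $2d-1$, and Algorithm~\ref{alg:main} is essentially the cut of Lowe et al.~\cite{Lowe}. Pooling $N$ identical copies lowers the trace norm to $1+\bigO(d/\sqrt N)$. This does not conflict with the optimality of the weight $2d-1$ in \cite{BPS}, or with the $\Omega(d/\epsilon^2)$ bound in \cite{Lowe}, because we do not simulate the wire one run at a time. Only Alice needs quantum memory, and she stores only the cut wires.

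\section{Lower Bound for Interactive Protocols}\label{sec:lower}

All of our lower bounds follow from one inequality. We assume that $d$ is even; otherwise restrict to a subspace of dimension $d-1$, and lower $r$ to $d-1$ if needed.

Let $\mathcal R$ be the compact set of matrices $R=\sum_x\proj x\otimes R_x$ in which every $R_x$ is a traceless Hermitian unitary. Alice's state will depend on some $R\in\mathcal R$. Bob's observable will be $O=S/2$ for some $S\in\mathcal R$. The task will force them to estimate the correlation
\[
h(R,S)=\frac{\Tr(RS)}{Ld}\in[-1,1].
\]

\begin{definition}\label{def:adm}
A family $\{\nu_R\}_{R\in\mathcal R}$ of distributions over Alice's valid states is \emph{admissible} if:
\begin{enumerate}
\item $\sigma_R:=\E_{\rho\sim\nu_R}[\rho^{\otimes N_A}]=(I+R/2)^{\otimes N_A}\,K$, where $K\succeq0$ is independent of $R$ and commutes with $U^{\otimes N_A}$ for every unitary $U$;
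\item for some $\mu\ge1/4$ and all $R,S\in\mathcal R$, we have $\Pr_{\rho\sim\nu_R}\big[|\Tr(S\rho)-\mu h(R,S)|>2\epsilon\big]\le1/10$.
\end{enumerate}
\end{definition}

Let $\Lambda$ be the following observable on Alice's $N_A$ copies: read the labels, perform weak Schur sampling on each group of qudits with a common label, and return the largest side length.

\begin{theorem}\label{thm:master}
If a protocol solves the black-box shadows task, then every admissible family satisfies
\[
N_B\cdot\max_{R}\Tr(\sigma_R\Lambda^2)\ \ge\ \Big(\frac d{430\,\epsilon}\Big)^2 .
\]
\end{theorem}

In this section, $H$ ranges over an orthonormal basis of the block-diagonal Hermitian matrices on $\C^L\otimes\C^d$. For a function $f(R,S)$, let $\partial^A_Hf$ be the derivative at $\theta=0$ along $R\mapsto e^{i\theta H}Re^{-i\theta H}$. Define $\partial_H^B$ in the same way for $S$, and put
\[
\mathcal D=\sum_H\partial^A_H\partial^B_H,\qquad \Delta=\sum_H(\partial_H^A)^2 .
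\]
Neither operator depends on the choice of basis. Say that the protocol \emph{accepts} if $Z>\mu/2-2\epsilon$. Let $p(R,S)$ be its acceptance probability on the state $\sigma_R$ and the observable $S/2$. This is a polynomial in $R$ and $S$. We will show that $\mathcal Dp$ is large somewhere because the protocol is correct, and small everywhere because the protocol is LOCC.

\subsection{Correctness forces a large derivative}

After symmetrization, the mixed derivative $\mathcal D$ becomes minus the Laplacian $\Delta$. This is a unitary-group analogue of Price's identity for correlated Gaussians \cite{Price}, and it lets us use a maximum principle.

\begin{lemma}\label{lem:large}
There are $R,S\in\mathcal R$ with $\mathcal Dp(R,S)\ge d/(320\epsilon)$.
\end{lemma}
\begin{proof}
Put $u=1-h$. If $R=S$, then $\Tr(O\rho)\ge\mu/2-\epsilon$ with probability at least $0.9$, so $p\ge0.9\cdot\frac23=0.6$. If $u\ge32\epsilon$, then $\mu u/2\ge4\epsilon$. Hence $\Tr(O\rho)\le\mu/2-3\epsilon$ with probability at least $0.9$, and $p\le0.4$.

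Let $\bar p(R,S)=\int p(URU^\dagger,USU^\dagger)\,dU$, with Haar measure on the block-diagonal unitaries. Both bounds hold for $\bar p$, since $h$ is invariant. If we conjugate $R$ by $e^{i\theta H}$ and $S$ by $e^{i\theta'H}$, the value of $\bar p$ depends only on $\theta-\theta'$. Therefore
\[
\mathcal D\bar p=-\Delta\bar p .
\]
Applying \eqref{eq:basis} in each block gives $\sum_H[H,[H,R]]=2dR$, and so $\Delta u=2d(1-u)$.

Fix $S$, and let $R$ maximize the continuous function
\[
f=\bar p+\min\Big\{\frac{u}{320\epsilon},\frac1{10}\Big\}.
\]
We have $f\ge0.6$ at $R=S$, and $f\le0.5$ wherever $u\ge32\epsilon$. The maximizer thus has $u<32\epsilon\le1/2$. Near it, $f=\bar p+u/(320\epsilon)$ is smooth, and its second derivative along every curve is nonpositive at the maximum. Consequently,
\[
\mathcal D\bar p=-\Delta\bar p\ \ge\ \frac{\Delta u}{320\epsilon}\ \ge\ \frac d{320\epsilon}.
\]
Finally, $\mathcal D\bar p$ is an average of values of $\mathcal Dp$, because conjugation by $U$ only changes the basis $\{H\}$.
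\end{proof}

\subsection{Classical communication allows only a small derivative}

\begin{lemma}\label{lem:small}
For every protocol and all $R,S\in\mathcal R$, we have $|\mathcal Dp(R,S)|\le\frac43\sqrt{N_B\Tr(\sigma_R\Lambda^2)}$.
\end{lemma}

We will write $\mathcal Dp$ as an expectation in an auxiliary state. This state is positive because the probability of a transcript factorizes between the parties. It plays the role of the partial transpose in data hiding \cite{DLT}.

\begin{proof}
Fix $R$ and $S$, and abbreviate $\sigma=\sigma_R$.

\medskip\noindent\emph{Step 1: the auxiliary state.}
Let $t$ be a partial transcript. Alice's operations along $t$ determine an effect $M_t\succeq0$ on her input copies. Put $\alpha_t=\sigma^{1/2}M_t\sigma^{1/2}$.

We may imagine that the box applies the Kraus operator $E_w^{1/2}$ and then moves its input to an archive that is never touched again. Compose Bob's operations along $t$, and trace out everything except the archive. Call the resulting positive operator $\beta_t$. It has one register for each use of the box so far, and
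\[
\Pr[t]=\Tr(\alpha_t)\Tr(\beta_t).
\]
Set $\omega_t=\alpha_t\otimes\beta_t$. Consider the step following $t$, with outcome $m$.
\begin{itemize}
\item If it is Alice's instrument, then $\sum_m\alpha_{tm}=\alpha_t$ and $\beta_{tm}=\beta_t$.
\item If it is Bob's instrument, then $\alpha_{tm}=\alpha_t$ and $\sum_m\beta_{tm}=\beta_t$.
\item If it is the $j$th use of the box, with outcome $w$, then $\alpha_{tw}=\alpha_t$ and $\beta_{tw}=(E_w^{1/2})_j\,\gamma_t\,(E_w^{1/2})_j$. Here $\gamma_t$ describes the archive together with the new input, and $\Tr_j\gamma_t=\beta_t$.
\end{itemize}
In all cases $\sum_m\omega_{tm}=\omega_t$, once any new register is traced out. Hence the sum of $\omega_\tau$ over the complete transcripts $\tau$ extending $t$ has marginal $\omega_t$. In particular, $\sum_\tau\omega_\tau$ is a state whose marginal on the first $N_A$ registers is $\sigma$.

\medskip\noindent\emph{Step 2: derivatives as expectations.}
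Define the Hermitian matrices $A^H=i[H,R]/\sqrt3$ and $B^H=i[H,S]/\sqrt3$. The matrix $A^H$ exchanges the two eigenspaces of $X=I+R/2$, whose eigenvalues are $3/2$ and $1/2$. Likewise, $B^H$ exchanges the two eigenspaces of $E_w$, whose eigenvalues are $3/4$ and $1/4$. It follows that
\[
\partial^A_HX=X^{1/2}A^HX^{1/2},\qquad \partial^B_HE_w=w\,E_w^{1/2}B^HE_w^{1/2}.
\]
The operator $K$ commutes with all matrices $Y^{\otimes N_A}$ and $\sum_iY_i$. So the first identity gives $\partial_H^A\sigma=\sigma^{1/2}\big(\sum_iA^H_i\big)\sigma^{1/2}$. Next, let $w_1,\dots,w_{N_B}$ be the box outcomes in $\tau$. The number $\Tr(\beta_\tau)$ is multilinear in the effects $E_{w_1},\dots,E_{w_{N_B}}$. Therefore
\[
\partial^A_H\Tr(\alpha_\tau)=\sum_{i=1}^{N_A}\Tr(\alpha_\tau A^H_i),\qquad
\partial^B_H\Tr(\beta_\tau)=\sum_{j=1}^{N_B}w_j\Tr(\beta_\tau B^H_j).
\]
Here and below, $i$ indexes Alice's registers and $j$ indexes the archive. Multiplying and summing over $H$ gives
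\[
\mathcal D\Pr[\tau]=\Tr\Big(\omega_\tau\sum_jw_jT_j\Big),\qquad T_j=\sum_i\sum_HA^H_iB^H_j .
\]
Now sum over accepting transcripts and apply Cauchy--Schwarz:
\begin{equation}\label{eq:cs}
|\mathcal Dp|^2\le\sum_\tau\Tr\Big(\omega_\tau\Big(\sum_jw_jT_j\Big)^2\Big).
\end{equation}

\medskip\noindent\emph{Step 3: the cross terms vanish.}
Let $j'<j$. By Step 1, we can sum out everything that happens after the $j$th use of the box:
\[
\sum_\tau w_{j'}w_j\Tr(\omega_\tau T_{j'}T_j)=\sum_tw_{j'}\sum_{w=\pm1}w\Tr(\omega_{tw}T_{j'}T_j),
\]
where $t$ ranges over the transcripts just before that use. In each term of $T_{j'}T_j$, the only factor on register $j$ is some $B_j^H$. Tracing out that register first, we find
\[
\sum_ww\Tr_j\big(\beta_{tw}B^H_j\big)=\Tr_j\Big(\gamma_t\sum_w(\partial_H^BE_w)_j\Big)=0,
\]
because $E_++E_-=I$. The terms with $j'>j$ are complex conjugates of these.

\medskip\noindent\emph{Step 4: the diagonal terms.}
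Let $F_{ij}=\sum_HH_iH_j$. By \eqref{eq:basis}, this operator swaps the two qudits if their labels agree, and is zero otherwise. In particular, $F_{ij}R_i=R_jF_{ij}$ and $R_iF_{ij}=F_{ij}R_j$. We can thus move $R$ off Alice's register:
\begin{align*}
\sum_H[H,R]_i[H,S]_j&=F_{ij}R_iS_j-S_jF_{ij}R_i-R_iF_{ij}S_j+R_iS_jF_{ij}\\
&=R_jF_{ij}S_j-S_jR_jF_{ij}-F_{ij}R_jS_j+S_jF_{ij}R_j .
\end{align*}
With $J=\sum_iF_{ij}$, this gives
\[
T_j=-\tfrac13\big(R_jJS_j-S_jR_jJ-JR_jS_j+S_jJR_j\big).
\]
Consider a subspace on which all labels and all of Alice's Young diagrams are fixed. It is invariant under $R_j$, $S_j$, and $J$. On it, $J$ is the Jucys--Murphy element between qudit $j$ and those of Alice's qudits that share its label. Fact~\ref{fact:jm} bounds $\|J\|$ there by the value of $\Lambda$. Since $R_j$ and $S_j$ are unitary, $T_j^2\preceq\frac{16}9\Lambda^2$.

The operator $\Lambda$ acts only on Alice's registers. By Step 1, each of the $N_B$ diagonal terms in \eqref{eq:cs} is therefore at most $\frac{16}9\Tr(\sigma\Lambda^2)$.
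\end{proof}

Lemmas~\ref{lem:large} and~\ref{lem:small} together prove Theorem~\ref{thm:master}.

\subsection{States of bounded rank}

Let $L=1$. The state proportional to $I+R/2$ has full rank, so we use it as the covariance of a random low-rank state. A reweighting makes the first admissibility condition hold exactly.

\begin{lemma}\label{lem:rank}
If $rd\ge40/\epsilon^2$, there is an admissible family on states of rank at most $r$ for which $\Tr(\sigma_R\Lambda^2)=\bigO(N_A+N_A^2/r^2)$.
\end{lemma}
\begin{proof}
Put $n=rd$ and $X=I+R/2$, and let operators on $\C^d$ act on the first factor of $\C^d\otimes\C^r$. Draw a unit vector $g\in\C^d\otimes\C^r$ with density proportional to $\langle g|X|g\rangle^{N_A}$ relative to the uniform measure. Set
\[
\psi=\frac{X^{1/2}g}{\|X^{1/2}g\|},\qquad \rho=\Tr_2\proj\psi .
\]
In $\E[\rho^{\otimes N_A}]$, the density cancels the normalization of $\psi$. So the first condition holds, with $K$ proportional to the uniform average of $(\Tr_2\proj g)^{\otimes N_A}$. The constant of proportionality is independent of $R$, since all elements of $\mathcal R$ are conjugate.

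For the second condition, write $g=\sqrt{(1+s)/2}\,g_++\sqrt{(1-s)/2}\,g_-$, where $g_\pm$ are unit vectors in the two eigenspaces of $R$. These spaces have dimension $n/2$. The variables $g_+,g_-,s$ are independent, the vectors $g_\pm$ are uniform, and $s\in(-1,1)$ has density proportional to
\[
(1-s^2)^{n/2-1}(1+s/2)^{N_A}.
\]
Thus $\E[s]\ge0$. The second derivative of the log-density is at most $-(n-2)$, so the Brascamp--Lieb inequality \cite{BL} gives $\Var s\le1/(n-2)$.

The vector $\psi$ has the same form as $g$, with $s$ replaced by $v=(2s+1)/(s+2)$. This function of $s$ is increasing and $3$-Lipschitz, and equals $1/2$ at $s=0$. Therefore
\[
\Var v\le\frac9{n-2},\qquad \mu:=\E[v]\ge\frac12-\frac3{\sqrt{n-2}}\ge\frac14 .
\]
Now expand
\[
\Tr(S\rho)=\frac{1+v}2\langle g_+|S|g_+\rangle+\frac{1-v}2\langle g_-|S|g_-\rangle+\sqrt{1-v^2}\;\mathrm{Re}\langle g_+|S|g_-\rangle .
\]
The three matrix elements have means $h$, $-h$, and $0$. They are uncorrelated, and each has variance at most $2/n$. Hence $\Tr(S\rho)$ has mean $\mu h$ and variance at most $4/n+9/(n-2)$. Chebyshev's inequality gives the second condition.

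Finally, view $g_\pm$ as $(d/2)\times r$ matrices $G_\pm$. Then $\|\rho\|\le\max\{\|G_+\|^2,\|G_-\|^2\}$. Each $G_\pm$ is a standard complex Gaussian matrix $\Gamma$ divided by its Frobenius norm, and the result is independent of that norm. The standard bound $\E\|\Gamma\|^4=\bigO((d+r)^2)$ gives
\[
\E\|G_\pm\|^4=\frac{\E\|\Gamma\|^4}{\E[\Tr(\Gamma^\dagger\Gamma)^2]}=\bigO(1/r^2).
\]
So $\E\|\rho\|^2=\bigO(1/r^2)$, and Lemma~\ref{lem:side} finishes the proof.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:tradeoff}]
When $O=\pm\epsilon I$, the box is a biased coin and the protocol must find the sign of the bias. So $N_B=\Omega(1/\epsilon^2)$ always.

If $rd<40/\epsilon^2$, this already proves both claims. Indeed, $(rd/\epsilon)^{2/3}=\bigO(1/\epsilon^2)$, and in Theorem~\ref{thm:tradeoff} we have $rd=\bigO(N_A)$. Otherwise, Theorem~\ref{thm:master} and Lemma~\ref{lem:rank} give
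\[
N_B=\Omega\Big(\frac{d^2}{\epsilon^2(N_A+N_A^2/r^2)}\Big)=\Omega\Big(\frac{d^2\min\{r^2,N_A\}}{\epsilon^2N_A^2}\Big).
\]
This proves Theorem~\ref{thm:tradeoff}. Setting $N_A=N_B$ proves Theorem~\ref{thm:main}.
\end{proof}

\subsection{States with classical labels}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:labels}]
Let $N_A=N_B=N$, and let $\nu_R$ be the point mass at $(I+R/2)/(Ld)$. This family is admissible with $\mu=1/2$. The labels are uniform, and $\|\rho_x\|=3/(2d)$.

Let $M$ be the largest number of copies that share a label. Chernoff and union bounds give $\E[M^2]=\bigO(N^2/L^2+\log^2 2L)$. Given the labels, Lemma~\ref{lem:side} shows that $\Lambda\ge m$ has probability at most $L2^{1-m}$ once $m\ge6\sqrt M+45M/d$. Hence
\[
\Tr(\sigma_R\Lambda^2)=\bigO\Big(\frac NL+\frac{N^2}{L^2d^2}+\log^22L\Big),
\]
and Theorem~\ref{thm:master} gives
\[
N=\Omega\left(\min\left\{\frac{d\sqrt L}\epsilon,\ \frac{(d\sqrt L)^{4/3}}{\epsilon^{2/3}},\ \frac{d^2}{\epsilon^2\log^22L}\right\}\right).
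\]
The middle term is smaller than the first only when $d\sqrt L<1/\epsilon$. In that case the coin bound $\Omega(1/\epsilon^2)$ exceeds both. The task is monotone in $L$, so we may replace $L$ by $\min\{L,\lceil d^2/\epsilon^2\rceil\}$. This proves the theorem up to the stated logarithm. There is no loss when $L\le(d/\epsilon)^2/\log^4(d/\epsilon)$.

Suppose finally that $L\ge(d/\epsilon)^4$ and $N\le(d/\epsilon)^2$. The expected number of pairs of copies with equal labels is at most $1/2$, so $\E\binom M2\le1/2$ and $\E[M^2]\le3$. Since $\Lambda\le M$, Theorem~\ref{thm:master} gives $N=\Omega(d^2/\epsilon^2)$.
\end{proof}

\section{Upper Bounds for Arbitrary Cuts}\label{sec:general}

When the fragments interact in both directions, neither can be run first. We instead reduce Theorem~\ref{thm:general} to estimating the inner product of two Choi states. Cutting through Choi states is standard, and it was combined with Pauli shadows in \cite{CSP}. The resulting problem is distributed inner product estimation \cite{ALL}, at a precision inversely proportional to the dimension.

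\begin{lemma}\label{lem:choi}
Let $d=2^{k+1}$. With one run each and no communication, the parties can prepare $d$-dimensional states $\rho$ and $\sigma$ such that $\Pr[w_A=w_B]=2^k\Tr(\rho\sigma^{\mathsf T})$ in the uncut circuit.
\end{lemma}
\begin{proof}
Each party keeps one qubit per crossing. Let $|\Phi\rangle=(|00\rangle+|11\rangle)/\sqrt2$. At a wire, the sender keeps the outgoing qubit, while the receiver inputs half of $|\Phi\rangle$ and keeps the other half. At a gate, Alice applies a CNOT from her qubit to a fresh $|0\rangle$, Bob applies a controlled-$Z$ between his qubit and a fresh $|+\rangle$, and they keep the fresh qubits.

In both cases, contracting the two kept qubits with $\langle\Phi|$ restores the crossing with an amplitude factor $1/2$. Let $\rho_w$ and $\sigma_w$ be the unnormalized states of the kept qubits when the output sign is $w$. Then
\[
\Pr[w_A=w_B=w]=4^k\langle\Phi|^{\otimes k}(\rho_w\otimes\sigma_w)|\Phi\rangle^{\otimes k}=2^k\Tr(\rho_w\sigma_w^{\mathsf T}).
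\]
Take $\rho=\rho_+\oplus\rho_-$ and $\sigma=\sigma_+\oplus\sigma_-$.
\end{proof}

Bob can transpose any estimate that he computes and any observable that he measures, so from now on we write $\sigma$ for $\sigma^{\mathsf T}$. We need to estimate $\Tr(\rho\sigma)$ to error $\epsilon/d$. Since probabilities are at most $1$, Lemma~\ref{lem:choi} also supplies the promise
\begin{equation}\label{eq:promise}
\max\{\Tr(\rho^2\sigma),\Tr(\rho\sigma^2)\}\le\Tr(\rho\sigma)\le2/d .
\end{equation}

With joint measurements, we take the inner product of two shadows. Wadhwa and Chen \cite{WC} use this kind of statistic to estimate purity.

\begin{proof}[Proof of Theorem~\ref{thm:general}(1)]
Each party applies Theorem~\ref{thm:pstw} to $N\ge d^{4/3}$ copies, and the estimate is $\Tr(\hat\rho\hat\sigma)$. It is unbiased. By Lemma~\ref{lem:side}, both parties have $\E[\ell]/N^2\le\eta$ for some $\eta=\bigO(N^{-3/2})$. Corollary~\ref{cor:moments} and \eqref{eq:promise} give
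\[
\E\Tr(\rho\hat\sigma^2)\le\frac2d+\frac3N+d\eta=\bigO(1/d),\qquad
\E\Tr(\hat\sigma^2)\le1+\frac{2d}N+d^2\eta=\bigO(1).
\]
Conditioning on $\hat\sigma$ and applying the variance bound twice, we get
\[
\Var\Tr(\hat\rho\hat\sigma)\le\frac{2\Tr(\rho^2\sigma)}N+\eta+\frac{2\,\E\Tr(\rho\hat\sigma^2)}N+\eta\,\E\Tr(\hat\sigma^2)
=\bigO\Big(\frac1{dN}+\frac1{N^{3/2}}\Big).
\]
This is at most $\epsilon^2/(3d^2)$ for some $N=\bigO((d/\epsilon)^{4/3}+d/\epsilon^2)$.
\end{proof}

With single-copy measurements that statistic is too noisy. Instead, each party measures the other's estimate, and a rough approximation of $\sigma$ serves as a control variate.

\begin{proof}[Proof of Theorem~\ref{thm:general}(2)]
Let $N\ge d$. Each party measures $N$ copies with the uniform POVM and averages the matrices $(d+1)\Psi-I$, which are the one-copy case of Theorem~\ref{thm:pstw}. Call the averages $\bar\rho$ and $\bar\sigma$. By independence, Corollary~\ref{cor:moments}, and \eqref{eq:promise}, for every Hermitian $Y$,
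\[
\Var\Tr(Y\bar\rho)\le\frac{3\Tr(Y^2)}N,\qquad \E\Tr(\sigma\bar\rho^2)=\bigO\Big(\frac1d+\frac dN\Big).
\]
By \cite[Theorem 5]{GKKT}, $\|\bar\sigma-\sigma\|=\bigO(\sqrt{d/N})$ with probability at least $0.99$. Condition on a value of $\bar\sigma$ for which this holds. Let $\tilde\sigma$ be a state closest to $\bar\sigma$ in operator norm. Then $\delta:=\|\sigma-\tilde\sigma\|=\bigO(\sqrt{d/N})$, and
\[
\Tr\big((\sigma-\tilde\sigma)^2\big)\le2\delta,\qquad
\Tr(\rho\tilde\sigma^2)\le2\Tr(\rho\sigma^2)+2\delta^2=\bigO\Big(\frac1d+\frac dN\Big).
\]

The parties exchange $\bar\rho$ and $\tilde\sigma$. Alice measures the observable $\tilde\sigma$ on $N$ fresh copies, and Bob measures $\bar\rho$ on $N$ fresh copies. Call their sample means $a$ and $b$. The estimate is $a+b-\Tr(\bar\rho\tilde\sigma)$.

Given $\bar\rho$, its mean is $\Tr(\rho\tilde\sigma)+\Tr(\bar\rho(\sigma-\tilde\sigma))$, so its overall mean is $\Tr(\rho\sigma)$. Its variance is at most
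\[
\frac{\Tr(\rho\tilde\sigma^2)+\E\Tr(\sigma\bar\rho^2)+6\delta}N=\bigO\Big(\frac1{dN}+\frac{\sqrt d}{N^{3/2}}\Big).
\]
This is at most $\epsilon^2/(4d^2)$ for some $N=\bigO(d^{5/3}\epsilon^{-4/3}+d/\epsilon^2)$. Chebyshev's inequality completes the proof.
\end{proof}

\section{Open Problems}

First, the exponent for arbitrary cuts lies between $1$ and $4/3$, by Theorems~\ref{thm:main} and~\ref{thm:general}. We conjecture that it is $1$. One obstacle is that a shadow of a Choi state need not respect the causal order of the crossings, so the other party cannot cheaply simulate it.

Second, Algorithm~\ref{alg:main} stores the cut wires of all runs, which takes about $k2^k$ qubits at constant accuracy. How much memory, and how many gates, does a sample-optimal protocol need?

Third, Theorem~\ref{thm:labels} loses a logarithmic factor when the number of labels is close to the number of runs. Some labels then occur unusually often, and we do not know whether a protocol can profit from them.

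Finally, our lower bound concerns two fragments that can only be run forward. It would be interesting to extend the maximum principle to chains and trees of fragments, as in \cite{HWYE}, and to fragments whose inverses are available.

\begin{thebibliography}{99}\small

\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics} 16, 1050 (2020).

\bibitem{GPS} D. Grier, H. Pashayan, and L. Schaeffer. Sample-optimal classical shadows for pure states. \emph{Quantum} 8 (2024). arXiv:2211.11810.

\bibitem{PSW} A. Pelecanos, J. Spilecki, and J. Wright. The debiased Keyl's algorithm: a new unbiased estimator for full state tomography. Preprint (2025).

\bibitem{PSTW} A. Pelecanos, J. Spilecki, E. Tang, and J. Wright. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806.

\bibitem{Sve} P. Svetlichnyy. Optimal lower bound on the sample complexity of coherent classical shadows for mixed states. arXiv:2610.18031.

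\bibitem{Peng} T. Peng, A. W. Harrow, M. Ozols, and X. Wu. Simulating large quantum circuits on a small quantum computer. \emph{Phys. Rev. Lett.} 125, 150504 (2020).

\bibitem{Lowe} A. Lowe, M. Medvidovi\'c, A. Hayes, L. J. O'Riordan, T. R. Bromley, J. M. Arrazola, and N. Killoran. Fast quantum circuit cutting with randomized measurements. arXiv:2207.14734.

\bibitem{BPS} L. Brenner, C. Piveteau, and D. Sutter. Optimal wire cutting with classical communication. arXiv:2302.03366.

\bibitem{HL} A. W. Harrow and A. Lowe. Optimal quantum circuit cuts with application to clustered Hamiltonian simulation. arXiv:2403.01018.

\bibitem{HWYE} H. Harada, K. Wada, N. Yamamoto, and S. Endo. Learning enables exponential-to-polynomial sampling overhead scaling in quantum divide-and-conquer for tree-structured circuits. arXiv:2512.19623.

\bibitem{PS} C. Piveteau and D. Sutter. Circuit knitting with classical communication. arXiv:2205.00016.

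\bibitem{OV} A. Okounkov and A. Vershik. A new approach to representation theory of symmetric groups. \emph{Selecta Math.} 2, 581 (1996).

\bibitem{OW} R. O'Donnell and J. Wright. Efficient quantum tomography. \emph{STOC} (2016).

\bibitem{TWZ} E. Tang, J. Wright, and M. Zhandry. Conjugate queries can help. Preprint (2025).

\bibitem{Hay} M. Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. \emph{J. Phys. A} 31, 4633 (1998).

\bibitem{Price} R. Price. A useful theorem for nonlinear devices having Gaussian inputs. \emph{IRE Trans. Inf. Theory} 4, 69 (1958).

\bibitem{DLT} D. P. DiVincenzo, D. W. Leung, and B. M. Terhal. Quantum data hiding. \emph{IEEE Trans. Inf. Theory} 48, 580 (2002).

\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 366 (1976).

\bibitem{CSP} D. T. Chen, Z. H. Saleem, and M. A. Perlin. Quantum circuit cutting for classical shadows. arXiv:2212.00761.

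\bibitem{ALL} A. Anshu, Z. Landau, and Y. Liu. Distributed quantum inner product estimation. \emph{STOC} (2022).

\bibitem{WC} C. Wadhwa and S. Chen. Optimal quantum state testing even with limited entanglement. arXiv:2604.07460.

\bibitem{GKKT} M. Gu\c{t}\u{a}, J. Kahn, R. Kueng, and J. A. Tropp. Fast state tomography with optimal error bounds. \emph{J. Phys. A} 53, 204001 (2020).

\end{thebibliography}
\end{document}
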